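\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\LW}{\mathbf{L}_{\W}}
\newcommand{\LM}{\mathbf{L}_{\M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xfix}{\x^\star_\eta}
\newcommand{\xopt}{\x^\star}
\newcommand{\neff}{n_{\W}(\gamma)}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
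\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond spectral gap, by convexity:\\ A short convergence proof for decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized SGD, averaging with neighbors reduces gradient noise, so workers can take larger steps than they could alone.
\citet{vogels23} quantified this effect with a convergence theorem based on the `effective number of neighbors' of the communication graph instead of its spectral gap.
We give a short proof of their theorem, with the same assumptions, Lyapunov function, rate and noise constant, and a slightly weaker condition on the learning rate.
The expected update is a convex combination of a pure gossip step, a pure gradient step and no step at all.
Jensen's inequality lets us bound these separately, in one line each, and no term mixing gradients with gossip has to be estimated.
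The same argument allows larger learning rates on large graphs, under a condition that is sharp up to constants on a quadratic toy problem.
We also shorten the proof of the accompanying bound on the distance to the global optimum.
\end{abstract}

\section{Introduction}

In decentralized stochastic gradient descent (D-SGD), each worker keeps its own model, updates it with its own data, and averages it with the models of its neighbors in a graph.
The noises of different workers are independent, so averaging cancels part of them.
This should make larger learning rates safe, even on graphs so large that distant workers never agree.
The main theorem of \citet[Section~4.2]{vogels23} confirms it for smooth and (strongly) convex objectives, which may differ between workers.

\emph{The difficulty.}
The Euclidean norm charges for the full noise of every worker.
To see the cancellation, the theorem measures the error in a norm $\norm{\cdot}_\Pm$ that gives most of its weight to local averages.
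In this norm, however, even an exact gradient step can increase the error.
The original proof expands the square of the update, and then matches the resulting error terms and mixed terms against several descent terms.

\emph{The idea.}
Let $\W$ be the gossip matrix, $\eta$ the learning rate and $L$ the smoothness constant.
If $\e$ is the current error and $\g$ the corresponding difference of gradients, the expected next error is
\begin{equation}\label{eq:split}
\W\e-\eta\g
=\tfrac12\underbrace{(2\W-\I)\,\e}_{\text{gossip only}}
\;+\;2\eta L\underbrace{\big(\e-\tfrac{1}{2L}\g\big)}_{\text{gradient only}}
\;+\;\big(\tfrac12-2\eta L\big)\,\e .
\end{equation}
For $\eta L\le\frac14$ this is a convex combination, so it is enough to bound each point separately.
The gossip step is a linear map whose effect we can compute exactly.
For the gradient step, we simply fall back on the Euclidean norm.
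This is wasteful, but the step only has weight $2\eta L$, and the gain from gossip covers the waste.

We obtain the following results.
\begin{itemize}
\item We prove the general convergence theorem of \citet{vogels23} at full strength (Theorem~\ref{thm:main}). Beyond elementary inequalities, the proof only needs the cocoercivity of gradients, which the original proof uses too.
\item By changing one line of this proof, we remove the consensus term from the Lyapunov function and allow larger learning rates (Corollary~\ref{cor:large}).
\item We derive their bound on the distance to the global optimum from one identity, without differentiating the fixed point in $\eta$ (Theorem~\ref{thm:dist}).
\end{itemize}
The first result only requires Sections~\ref{sec:neff}, \ref{sec:notation} and~\ref{sec:main}.

\section{Related work}

\paragraph{The theorem and its earlier proofs.}
The effective number of neighbors and the neighborhood norm come from \citet{vogels22}, who treat workers with a common objective.
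\citet{vogels23} simplify that analysis and extend it to heterogeneous objectives by centering it at the fixed point of the algorithm.
Theirs is the simplest earlier proof of the theorem that we know of, and our comparisons refer to its arXiv text of January 2023.
We keep their Lyapunov function, their centering and their treatment of independent noise.
The new part is the treatment of the expected update.

\paragraph{Averaged operators.}
Writing $\W$ as the midpoint of $\I$ and the reflection $2\W-\I$, or a short gradient step as an average of a long one and the identity, is standard in the theory of averaged operators \citep{bauschke17,ryu22}.
In the usual argument, all the pieces are nonexpansive in a common norm.
Here the gradient step need not be, and we use the slack of the reflection to compensate.
There is also a link with \citet{vogels22}, whose main analysis concerns an algorithm that flips a coin to choose between gossip and a gradient step.
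One can read~\eqref{eq:split} as a random choice of this kind that is made only in the proof.

\paragraph{Other analyses of D-SGD.}
\citet{koloskova20} give general rates in terms of the spectral gap.
\citet{takezawa26} refine their noise term using all eigenvalues of $\W$, while the initial linear rate still depends on the gap.
\citet{larsson25} give a simple analysis by contraction to the fixed point in the Euclidean norm.
That norm is the case $\omega=1$ below, in which the noise is not divided by a number of neighbors.
\citet{versini26} view D-SGD as a Markov chain and, under higher-order smoothness, expand its stationary bias and variance for small learning rates.
These results are different from the theorem studied here.

\section{Measuring the benefit of averaging}

We first recall why a weighted norm detects variance reduction.
We then use a toy problem to see how large a learning rate one can hope for.

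\subsection{The effective number of neighbors}\label{sec:neff}

Worker $i\in\{1,\dots,n\}$ holds a model $\x_i\in\R^d$, and $\x\in\R^{nd}$ collects these blocks.
An $n\times n$ matrix acts on $\R^{nd}$ block by block, and we write $\norm{\x}_{\mathbf A}^2=\ip{\x}{\mathbf A\x}$.
The gossip matrix $\W$ is symmetric and doubly stochastic.
At each step, worker $i$ samples a function $f_{\xi_i}$.
With $F_\xi(\x)=\sum_i f_{\xi_i}(\x_i)$ and a learning rate $\eta>0$, the algorithm is
\begin{equation}\label{eq:dsgd}
\text{(D-SGD)}\qquad \x^{(t+1)}=\W\x^{(t)}-\eta\nabla F_{\xi^{(t)}}(\x^{(t)}).
\end{equation}
For a decay parameter $\gamma\in[0,1)$, the \emph{neighborhood matrix} and the \emph{effective number of neighbors} of \citet{vogels22} are
\begin{equation}\label{eq:M}
\M=(1-\gamma)\W^2(\I-\gamma\W^2)^{-1},\qquad \neff=n/\operatorname{tr}\M .
\end{equation}
For $\gamma=1$, one sets $\M=\frac1n\mathbf 1\mathbf 1^\top$.
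In all cases $\M$ commutes with $\W$, and $0\preceq\M\preceq\I$ because the eigenvalues of $\W$ lie in $[-1,1]$.

\begin{assumption}\label{ass:M}
The diagonal of $\M$ is constant, so that $\M_{ii}=1/\neff$ for all $i$.
\end{assumption}

The diagonal matters because independent noise sees nothing else.
If $\Pm$ has constant diagonal $q$, the vector $\y$ is fixed, and $\z$ has independent centered blocks, then
\begin{equation}\label{eq:diag}
\E\norm{\y+\z}_\Pm^2=\norm{\y}_\Pm^2+\sum_{i,j}\Pm_{ij}\,\E\ip{\z_i}{\z_j}=\norm{\y}_\Pm^2+q\,\E\norm{\z}^2 .
\end{equation}

\subsection{A toy problem: how large can the learning rate be?}\label{sec:toy}

Let every worker sample $f_\xi(\theta)=\frac12(\xi^\top\theta)^2$, where $\xi$ is a standard Gaussian vector in $\R^d$.
The mean objective is $\frac12\norm{\theta}^2$, and the stochastic gradient has variance $(\zeta-1)\norm{\theta}^2$ with $\zeta=d+2$.
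This example is due to \citet{vogels22}, who find its exact rate when gradient and gossip steps alternate.
For iteration~\eqref{eq:dsgd}, we record a simple criterion for divergence.
It will only be used to show that Corollary~\ref{cor:large} is sharp.

\begin{proposition}\label{prop:toy}
Let $\W\succeq\frac12\I$, $\eta\le\frac1{12}$ and $\gamma=1-12\eta$, and let Assumption~\ref{ass:M} hold.
If $\eta(\zeta-1)>12\,\neff$ and $\x^{(0)}\ne0$, then $\E\norm{\x^{(t)}}_\M^2$ grows geometrically on the toy problem.
\end{proposition}

\begin{proof}
For $\lambda\in[\frac12,1]$ we have $1-(\lambda-\eta)^2\le1-\lambda^2+2\eta\lambda\le1-\gamma\lambda^2$.
Hence $\M\big(\I-(\W-\eta\I)^2\big)\preceq(1-\gamma)\W^2\preceq12\eta\,\I$.
Given $\x^{(t)}=\x$, Equation~\eqref{eq:diag} yields
\[
\E\norm{\x^{(t+1)}}_\M^2=\norm{(\W-\eta\I)\x}_\M^2+\frac{\eta^2(\zeta-1)}{\neff}\norm{\x}^2
\ge\norm{\x}_\M^2+\eta\Big(\frac{\eta(\zeta-1)}{\neff}-12\Big)\norm{\x}^2 .
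\]
The claim follows because $0\prec\M\preceq\I$.
\end{proof}

\section{Convergence analysis}

\subsection{Notations and definitions}\label{sec:notation}

We now turn to the minimization of $\sum_i f_i(\theta)$ for general local objectives $f_i$, in the setting of \citet{vogels23}.
Write $F(\x)=\sum_i f_i(\x_i)$ and $D_f(a,b)=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$.

\begin{assumption}\label{ass:f}
\textup{(i)} Samples are independent across workers and steps.
\textup{(ii)} A sample of worker $i$ satisfies $\E f_{\xi_i}=f_i$.
\textup{(iii)} Each $f_{\xi_i}$ is convex and $\zeta_{\xi_i}$-smooth, and $\E[\zeta_{\xi_i}D_{f_{\xi_i}}(a,b)]\le\zeta D_{f_i}(a,b)$ for all $a,b$.
\textup{(iv)} Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$.
\end{assumption}

We denote the total gradient variance at $\x$ by $\sigma^2(\x)=\E\norm{\nabla F_\xi(\x)-\nabla F(\x)}^2$.
(If the law of the samples changes with $t$, take the supremum over $t$ in the statements below.)

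\paragraph{Cocoercivity.}
We use one textbook fact \citep[Theorem~2.1.5]{nesterov04}: if $f$ is convex and $c$-smooth, then
\[
\norm{\nabla f(a)-\nabla f(b)}^2\le c\,\ip{\nabla f(a)-\nabla f(b)}{a-b}=c\,\big[D_f(a,b)+D_f(b,a)\big].
\]
Take any $\x,\y$ and put $\e=\x-\y$ and $\g=\nabla F(\x)-\nabla F(\y)$. Then
\begin{equation}\label{eq:basic}
\mu\norm{\e}^2\le\ip{\g}{\e},\qquad
\norm{\g}^2\le L\ip{\g}{\e},\qquad
\E\norm{\nabla F_\xi(\x)-\nabla F_\xi(\y)}^2\le\zeta\ip{\g}{\e}.
\end{equation}
The first inequality is strong convexity and the second is cocoercivity for $F$.
The third is cocoercivity for each $f_{\xi_i}$, followed by (iii) and a sum over $i$.

\paragraph{The constant $\beta$.}
Let $\LW=\I-\W$ and $\LM=\I-\M$.
The theorem is stated in terms of a constant $\beta=\beta(\gamma)>0$ such that
\begin{equation}\label{eq:beta}
\beta\,\LM\preceq\LW\W .
\end{equation}
In particular, $\LW\W\succeq0$.

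\paragraph{Fixed point and Lyapunov function.}
Errors are measured from a point $\xfix$ with
\begin{equation}\label{eq:fix}
\xfix=\W\xfix-\eta\nabla F(\xfix).
\end{equation}
Such points are the minimizers of $\eta F+\frac12\norm{\cdot}_{\LW}^2$ \citep[see][]{yuan16}.
There is exactly one if $\mu>0$; if $\mu=0$, the theorem presupposes that one exists.
For a parameter $\omega\in[0,1]$, the Lyapunov function of \citet{vogels23} is
\[
\cL^{(t)}=\norm{\x^{(t)}-\xfix}_\Pm^2,\qquad\text{where}\quad \Pm=\M+\omega\LM=(1-\omega)\M+\omega\I .
\]
The matrix $\Pm$ commutes with $\W$ and satisfies $\omega\I\preceq\Pm\preceq\I$ and $\I-\Pm\preceq\LM$.
Its diagonal entries equal
\[
q=(1-\omega)\,\neff^{-1}+\omega .
\]

\subsection{General convergence result}\label{sec:main}

\begin{mdframed}
\begin{theorem}[\citealp{vogels23}]\label{thm:main}
Under Assumptions~\ref{ass:M} and~\ref{ass:f}, let
\begin{equation}\label{eq:lr}
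\eta\le\min\Big(\frac{1}{4L},\ \frac{\beta\omega}{L},\ \frac{1}{4q\zeta}\Big).
\end{equation}
Then, with $\sigma_\M^2=2q\,\sigma^2(\xfix)$, the iterates of D-SGD satisfy
\[
\E\big[\cL^{(t+1)}\,\big|\,\x^{(t)}\big]\le(1-\eta\mu)\,\cL^{(t)}+\eta^2\sigma_\M^2 .
\]
\end{theorem}
\end{mdframed}

The original statement has the same conclusion and requires
\[
\eta\le\min\Big(\frac{\beta\omega}{L},\ \frac{1}{4\big([\neff^{-1}+\omega]\zeta+L\big)}\Big),
\]
which implies~\eqref{eq:lr} because $q\le\neff^{-1}+\omega$.
The proof has one step for each of the three terms in~\eqref{eq:lr}.

\begin{proof}
Condition on $\x^{(t)}=\x$, and let $\e=\x-\xfix$ and $\g=\nabla F(\x)-\nabla F(\xfix)$.
By~\eqref{eq:dsgd} and~\eqref{eq:fix}, the next error $\x^{(t+1)}-\xfix$ has mean $\W\e-\eta\g$.

\medskip\noindent\textbf{1 - Convexity.}
Since $\eta L\le\frac14$, this mean is the convex combination
\[
\W\e-\eta\g=\tfrac12(2\W-\I)\e+2\eta L\big(\e-\tfrac1{2L}\g\big)+\big(\tfrac12-2\eta L\big)\e .
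\]
For the first point, we use $(2\W-\I)^2=\I-4\LW\W$ and $\Pm\W=\W\Pm$.
For the second, we use $\Pm\preceq\I$ and $\norm{\g}^2\le L\ip{\g}{\e}$:
\begin{align*}
\norm{(2\W-\I)\e}_\Pm^2&=\norm{\e}_\Pm^2-4\norm{\e}_{\Pm\LW\W}^2,\\
\norm{\e-\tfrac1{2L}\g}_\Pm^2\le\norm{\e-\tfrac1{2L}\g}^2&\le\norm{\e}_\Pm^2+\norm{\e}_{\I-\Pm}^2-\tfrac{3}{4L}\ip{\g}{\e}.
\end{align*}
Jensen's inequality for $\norm{\cdot}_\Pm^2$ therefore gives
\begin{equation}\label{eq:mean}
\norm{\W\e-\eta\g}_\Pm^2\le\norm{\e}_\Pm^2-\tfrac32\eta\ip{\g}{\e}-2\Big[\norm{\e}_{\Pm\LW\W}^2-\eta L\norm{\e}_{\I-\Pm}^2\Big].
\end{equation}

\medskip\noindent\textbf{2 - Gossip covers the change of norm.}
The bracket is nonnegative, because
\begin{equation}\label{eq:cover}
\Pm\LW\W\;\succeq\;\omega\LW\W\;\succeq\;\omega\beta\,\LM\;\succeq\;\eta L\,(\I-\Pm).
\end{equation}
The first inequality holds since $\Pm-\omega\I$ and $\LW\W$ are positive semidefinite and commute.
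The second is~\eqref{eq:beta}, and the third follows from $\eta L\le\beta\omega$ and $0\preceq\I-\Pm\preceq\LM$.

\medskip\noindent\textbf{3 - Noise.}
By~\eqref{eq:diag}, the noise adds $\eta^2q\,\sigma^2(\x)$ to the left side of~\eqref{eq:mean}.
The triangle inequality for standard deviations and the last bound in~\eqref{eq:basic} give
\begin{equation}\label{eq:sd}
\sigma(\x)\le\sigma(\xfix)+\sqrt{\zeta\ip{\g}{\e}} .
\end{equation}
With $(a+b)^2\le2a^2+2b^2$ and $\eta q\zeta\le\frac14$, we get $\eta^2q\,\sigma^2(\x)\le\eta^2\sigma_\M^2+\frac12\eta\ip{\g}{\e}$. Hence
\[
\E\,\cL^{(t+1)}\le\norm{\e}_\Pm^2-\eta\ip{\g}{\e}+\eta^2\sigma_\M^2 ,
\]
and we conclude with $\ip{\g}{\e}\ge\mu\norm{\e}^2\ge\mu\norm{\e}_\Pm^2$.
\end{proof}

Assumption~\ref{ass:M} only enters through~\eqref{eq:diag}.
Without it, \eqref{eq:diag} holds as an upper bound with $q=\max_i\Pm_{ii}$.
This recovers the version of the theorem for irregular graphs, where $\min_i\M_{ii}^{-1}$ takes the place of $\neff$.

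\subsection{Main corollaries}

\subsubsection{Large learning rate: dropping the consensus term}

The condition $\eta L\le\beta\omega$ only served to compare the two ends of~\eqref{eq:cover}.
If we compare them directly, we can take $\omega=0$.
We assume $\W\succeq\frac12\I$ here, as \citet{vogels23} do when they optimize the learning rate.

\begin{corollary}\label{cor:large}
Under Assumptions~\ref{ass:M} and~\ref{ass:f}, let $\W\succeq\frac12\I$, $\gamma\in[0,1)$ and
\[
\eta\le\min\Big(\frac{1-\gamma}{12L},\ \frac{\neff}{4\zeta}\Big).
\]
Then
\[
\E\big[\norm{\x^{(t+1)}-\xfix}_\M^2\,\big|\,\x^{(t)}\big]\le(1-\eta\mu)\norm{\x^{(t)}-\xfix}_\M^2+\frac{2\eta^2\sigma^2(\xfix)}{\neff}.
\]
\end{corollary}

\begin{proof}
Steps 1 and 3 apply with $\Pm=\M$ and $q=1/\neff$.
For Step 2, we need $\M\LW\W\succeq\eta L(\I-\M)$.
At an eigenvalue $\lambda$ of $\W$, after multiplication by $1-\gamma\lambda^2$, this reads
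$(1-\gamma)\lambda^3(1-\lambda)\ge\eta L(1-\lambda^2)$.
It holds because $\lambda^3/(1+\lambda)\ge\frac1{12}$ on $[\frac12,1]$.
\end{proof}

\paragraph{Sharpness.}
For $\eta L\le\frac1{12}$, choose $\gamma=1-12\eta L$.
The only remaining condition is $\eta\zeta\le\frac14\neff$.
The toy problem satisfies Assumption~\ref{ass:f} with $L=\mu=1$, $\zeta_\xi=\norm{\xi}^2$ and $\zeta=d+2\ge3$.
By Proposition~\ref{prop:toy}, D-SGD diverges on it in mean square as soon as $\eta\zeta>18\,\neff$.
In this range of $\eta$, only the constant in the condition can be improved.

\paragraph{Gain on large graphs.}
Suppose that $\neff\ge c/(1-\gamma)$ at this value of $\gamma$, which is the scaling that \citet[Section~3.3]{vogels23} find for large graphs of spectral dimension above~2.
The condition then holds whenever $\eta\le\sqrt{c/(48L\zeta)}$.
For $\zeta\gg L$, this order $(L\zeta)^{-1/2}$ exceeds the order $(L\zeta^2)^{-1/3}$ obtained in their Section~4.3.1.

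\subsubsection{Small learning rate: distance to the global optimum}

Now let $\mu>0$ and $\kappa=L/\mu$, and let the graph be connected.
Let $\xopt$ consist of $n$ copies of the minimizer of $\sum_if_i$.
Following \citet{vogels23}, we measure heterogeneity by $\Delta_\W^2=\norm{\nabla F(\xopt)}_{\LW^\dagger}^2$, where $\dagger$ denotes the pseudoinverse, and we let $p>0$ satisfy
\[
\norm{\LW^\dagger\nabla F(\xfix)}^2\le p^{-1}\norm{\nabla F(\xfix)}_{\LW^\dagger}^2 .
\]
They take the largest $p$ that works for all $\eta$, which is at least the spectral gap $1-\lambda_2(\W)$.

\begin{mdframed}
\begin{theorem}[\citealp{vogels23}]\label{thm:dist}
In this setting, and under the conditions of Theorem~\ref{thm:main},
\begin{align}
\E\norm{\x^{(t)}-\xopt}_\M^2&\le2(1-\eta\mu)^t\cL^{(0)}+\frac{2\eta\sigma_\M^2}{\mu}+2\eta^2\kappa\,\norm{\LW^\dagger\nabla F(\xfix)}^2,\label{eq:d1}\\
\E\norm{\x^{(t)}-\xopt}_\M^2&\le2(1-\eta\mu)^t\cL^{(0)}+\frac{6\eta q\,\sigma^2(\xopt)}{\mu}+5\eta^2\kappa\,p^{-1}\Delta_\W^2 .\label{eq:d2}
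\end{align}
\end{theorem}
\end{mdframed}

The bounds in their Section~4.3.2 are slightly weaker: they have $1+\kappa$ for $\kappa$ in~\eqref{eq:d1}, and $6$ for $5$ and $\neff^{-1}+\omega$ for $q$ in~\eqref{eq:d2}.
The left side is printed there without the square and the expectation, but their proof bounds the quantity above.

\begin{proof}
Let $\bb=\xfix-\xopt$, $\h=\nabla F(\xfix)-\nabla F(\xopt)$ and $\uu=\LW^\dagger\nabla F(\xfix)$.

\medskip\noindent\textbf{1 - An identity for the bias.}
As the graph is connected, the range of $\LW$ consists of the vectors whose blocks sum to zero.
It contains $\nabla F(\xopt)$ by optimality.
It contains $\nabla F(\xfix)$ because~\eqref{eq:fix} gives $\LW\bb=-\eta\nabla F(\xfix)$.
So it contains $\h$, and
\[
s:=\ip{\h}{\bb}=\ip{\h}{\LW^\dagger\LW\bb}=-\eta\ip{\h}{\uu}.
\]
By Cauchy--Schwarz and~\eqref{eq:basic}, $s^2\le\eta^2Ls\norm{\uu}^2$, so that
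\begin{equation}\label{eq:bias}
\mu\norm{\bb}^2\le s\le\eta^2L\norm{\uu}^2 .
\end{equation}
Now $\norm{\x^{(t)}-\xopt}_\M^2\le2\cL^{(t)}+2\norm{\bb}^2$, and iterating Theorem~\ref{thm:main} gives $\E\,\cL^{(t)}\le(1-\eta\mu)^t\cL^{(0)}+\eta\sigma_\M^2/\mu$.
This proves~\eqref{eq:d1}.

\medskip\noindent\textbf{2 - From the fixed point to the optimum.}
Inequality~\eqref{eq:sd} holds for any pair of points, so $\sigma(\xfix)\le\sigma(\xopt)+\sqrt{\zeta s}$ and hence $\sigma^2(\xfix)\le\frac32\sigma^2(\xopt)+3\zeta s$.
With $\eta q\zeta\le\frac14$ and~\eqref{eq:bias},
\[
2\eta\sigma_\M^2\le6\eta q\,\sigma^2(\xopt)+3\eta^2L\norm{\uu}^2 .
\]
Finally, $s\ge0$ means $\ip{\h}{\uu}\le0$, that is,
\[
\norm{\nabla F(\xfix)}_{\LW^\dagger}^2\le\ip{\nabla F(\xopt)}{\LW^\dagger\nabla F(\xfix)}\le\Delta_\W\norm{\nabla F(\xfix)}_{\LW^\dagger}.
\]
Thus $\norm{\uu}^2\le p^{-1}\Delta_\W^2$.
Substituting both bounds into~\eqref{eq:d1} gives~\eqref{eq:d2}.
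\end{proof}

\subsubsection{Comparison with the existing proofs}

\paragraph{General convergence.}
The original proof of Theorem~\ref{thm:main} expands the update in both parts of the Lyapunov function, and splits its second moment into three error terms.
It bounds the mixed term $\ip{\g}{\LM\e}$ with the Cauchy--Schwarz and Young inequalities.
It then balances two Bregman divergences and the seminorms of $\LW\M$, $\LW\M\LW$, $\LW\LM$, $\LW\LM\LW$, $\LM^2$ and $\LM\LW\W$.
With~\eqref{eq:split}, the mixed term never appears, because no graph matrix is applied to $\g$ in any expansion.
The objective enters through the single number $\ip{\g}{\e}$, and the graph through $q$ and the single comparison~\eqref{eq:cover}.
Only the noise estimate of Step~3 is essentially unchanged.

\paragraph{Distance to the optimum.}
The original proof of Theorem~\ref{thm:dist} splits the bias into its consensus and disagreement parts.
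To reach $\Delta_\W$, it differentiates $\xfix$ with respect to $\eta$, which involves the Hessian of $F$ and a comparison of matrix inverses.
The identity $\ip{\h}{\bb}=-\eta\ip{\h}{\uu}$ replaces both arguments and needs no second derivatives.

\section{Conclusion}

In expectation, a step of D-SGD is an average of a gossip step, a gradient step and no step, and the learning rate only sets the weights.
The convergence theorem of \citet{vogels23} follows from this by Jensen's inequality.
Each condition on the learning rate has its own role: the weights must be nonnegative, gossip must cover the change of norm, and descent must cover the noise.
Isolating the second requirement also gave larger learning rates on large graphs.
Like the original, the proof relies on convex objectives and a fixed symmetric gossip matrix; we have not addressed non-convex problems or time-varying graphs.

\end{document}
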